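# Minimax rates for varying-coefficient functional linear regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** In varying-coefficient functional linear regression, a response curve depends on a predictor curve through a slope surface that changes with an additional covariate. Wu, Fan and Müller (2010) showed that the slope can be estimated consistently from a few noisy measurements per subject. We determine the minimax rates, up to constant factors, under estimation loss and prediction loss. The conditional covariance of the predictor is unknown and need not be continuous in the covariate. The conditional means are unknown and have an arbitrary, unknown Hölder exponent. Above an explicit threshold for this exponent, these unknown functions do not affect the rates. Below it, the rates are slower and are determined by perturbations of rank one. They are attained by differencing nearby subjects at a sequence of distances and clipping the singular values of the increments between the resulting estimates. We also show that Hölder continuity of the first two moments suffices for consistency, whereas continuity does not.

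## 1. Introduction

Functional linear regression describes the conditional mean of a response as a linear transformation of a random curve $X$. When the response $Y$ is a curve too, and the relation changes with a covariate $Z$, one arrives at the varying-coefficient model

$$
E(Y(t)\mid X,Z)=\mu_{Y,Z}(t)+\int_0^1\beta(Z,s,t)\{X(s)-\mu_{X,Z}(s)\}\,ds, \tag{1.1}
$$

where $\mu_{X,z}$ and $\mu_{Y,z}$ are the conditional means given $Z=z$. Cardot and Sarda (2008) treated a scalar response and fully observed predictors. Wu, Fan and Müller (2010) treated (1.1) for sparse, noisy longitudinal data. Their Theorem 1 states that the integrated squared error of a two-step estimator tends to zero in probability. It assumes two derivatives in $z$ of the means, covariances and slope, together with an implicit condition on the resolvents of the covariance operators, and it gives no rate.

Much more is known in the absence of $Z$. Optimal rates for fully observed curves were obtained by Hall and Horowitz (2007) and Imaizumi and Kato (2018). Discretely observed curves were studied by Yao, Müller and Wang (2005) and Zhou, Yao and Zhang (2023). Recently, Yan and Yao (2026a) found minimax prediction rates from sparse to dense designs, for scalar and functional responses; see also Yan and Yao (2026b). In these models, the mean and covariance are common to all subjects.

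A second line of work concerns scalar data whose means are rough functions of a covariate. Wang et al. (2008) and Shen et al. (2020) found a change of regime in variance function estimation, and Kennedy et al. (2024) found one for heterogeneous treatment effects. Recent developments include Aronow and Lopatto (2026) and Liu and Neykov (2026). These problems involve neither an ill-posed inversion nor an operator-valued parameter. To our knowledge, no minimax rate has been established for (1.1).

We obtain matching upper and lower bounds for (1.1). The main new feature arises from the way the unknown means affect an operator-valued parameter. Differencing two subjects with nearby covariates leaves a bias of rank one. After averaging over pairs, this bias is small in nuclear norm, while the sampling error is small in operator norm. Very close pairs have little bias, and more distant pairs are more numerous. The contrast between the two norms lets us retain the bias of the former and the variance of the latter. For rough means, this gains a power of $n$ over the usual bias–variance bound at a single distance.

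Section 2 describes the data and the estimator, and Section 3 states the results. The tuning parameter is selected in Section 4. Section 5 contains concluding remarks, and all proofs are in the Appendix.

## 2. The varying-coefficient model for sparse and irregular data

Let $Z$ take values in $\mathcal Z=[0,1]^d$, equipped with the maximum norm $|\cdot|$. The case $d=1$ is that of Wu, Fan and Müller (2010). We identify kernels with integral operators and put

$$
\beta_z=\beta(z,\cdot,\cdot),\quad G_z(s,s')=\operatorname{cov}(X(s),X(s')\mid Z=z),\quad C_z(s,t)=\operatorname{cov}(X(s),Y(t)\mid Z=z).
$$

Then $C_z=G_z\beta_z$. The operator, Hilbert–Schmidt and nuclear norms are $\|\cdot\|$, $\|\cdot\|_2$ and $\|\cdot\|_1$. For vectors and curves, $\|\cdot\|$ is the Euclidean or $L^2$ norm.

### 2.1. Representing predictor and response functions

For each of $n$ i.i.d. subjects we observe $Z$, the measurement times $S_l,T_j\in[0,1]$, and

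$$
U_l=X(S_l)+e_l\quad(l\le L),\qquad V_j=Y(T_j)+e_j'\quad(j\le N).
$$

Let $R>1$ be a constant.

**[A0]** The counts $L,N\ge1$ are jointly independent of all other variables, and $P(L\ge2)\ge1/R$. Given $Z=z$, the times are independent of one another and of $(X,Y)$, with densities $f_{S,z}$ and $f_{T,z}$. These densities and the density $f_Z$ of $Z$ take values in $[1/R,R]$. The errors are independent of one another and of everything else, with mean zero and variance at most $R$.

**[A1]** $E(X(s)^4\mid Z=z)\le R$ and $E(Y(t)^4\mid Z=z)\le R$ for all $s,t,z$.

Rates require quantitative conditions. Fix orthonormal bases $(\psi_j)$ and $(\phi_k)$ of $L^2[0,1]$ such that $\sup_s\sum_{j\le J}\{\psi_j^2(s)+\phi_j^2(s)\}=O(J)$. Trigonometric and standard wavelet bases qualify. Fix $a>1$, $b,c,\gamma>0$ and $0<\alpha\le1$. Define $\Lambda\psi_j=j^{-a}\psi_j$ and $\beta_{jk}(z)=\langle\psi_j,\beta_z\phi_k\rangle$.

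**[A2]** $R^{-1}\Lambda\preceq G_z\preceq R\Lambda$ for all $z$.

**[A3]** $\sum_{j,k}(j^{2b}+j^{-a}k^{2c})\beta_{jk}(z)^2\le R^2$ for all $z$. In Hilbert–Schmidt norm, the partial derivatives of $z\mapsto\Lambda^{1/2}\beta_z$ up to order $\lceil\gamma\rceil-1$ are bounded by $R$. Those of the highest order are Hölder with exponent $\gamma-\lceil\gamma\rceil+1$ and constant $R$.

**[A4]** $\|\mu_{W,z}-\mu_{W,z'}\|\le R|z-z'|^\alpha$ for $W=X,Y$.

Condition [A2] is a link condition of the type used by Cardot and Johannes (2010). It requires no eigenvalue gaps, and the eigenfunctions of $G_z$ may be unknown and discontinuous in $z$. With the cosine basis and $a=2$, for example, it admits Ornstein–Uhlenbeck covariances whose two parameters are arbitrary measurable functions of $z$, bounded away from zero and infinity. Condition [A3] measures smoothness in $z$ and $t$ on the scale of the fitted response curves. This is weaker than requiring the same smoothness of $\beta$ itself.

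Set

$$
\sigma=b+\frac a2,\qquad \rho=1+\frac a{2\sigma},\qquad
D=2\rho+\frac d\gamma+\frac1\sigma+\frac1c,\qquad
D_0=2\rho+\frac d\gamma+\max\Big(\frac1\sigma,\frac1c\Big).
$$

We assume

$$
c\rho>1,\qquad d\le D. \tag{2.1}
$$

Both inequalities hold whenever $c\ge1$ and $d\le2$.

### 2.2. Estimation of the slope function

The densities $f_{S,z}$ and $f_{T,z}$ are taken as known in this subsection; see Remark 3. The estimator is indexed by a target accuracy $\varepsilon\in[n^{-1/D},(\log n)^{-2\sigma}]$. Put

$$
J=\lceil\varepsilon^{-1/\sigma}\rceil,\qquad K=\lceil\varepsilon^{-1/c}\rceil.
$$

Let $h$, $\delta_0$ and $\delta_m=2^m\delta_0$ be the largest integer powers of two not exceeding $\varepsilon^{1/\gamma}$, $(n^2\varepsilon^{D_0})^{-1/d}$ and $(n^2\varepsilon^{D})^{-1/d}$, respectively. For $0\le\ell\le m$, put

$$
\delta_\ell=2^\ell\delta_0,\qquad \nu_\ell=n^2h^d\delta_\ell^d.
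$$

Partition $\mathcal Z$ into cubic *bins* of side $h$, and each bin into dyadic *cells of level $\ell$*, of side $\delta_\ell$.

Draw an independent Poisson variable $n'$ with mean $n/2$. Among the first $\min(n',n)$ subjects, retain those with $L\ge2$. For each of them form

$$
x_l=\frac{U_l\,(\psi_j(S_l))_{j\le J}}{f_{S,Z}(S_l)}\quad(l=1,2),\qquad
y=\frac{V_1\,(\phi_k(T_1))_{k\le K}}{f_{T,Z}(T_1)}.
$$

Identify $\mathbb R^J$ and $\mathbb R^K$ with the spans of these basis functions, and let $\Pi$ and $\Pi'$ be the projections onto them. Given $(X,Y,Z)$, the vectors $x_1,x_2,y$ are independent with means $\Pi X,\Pi X,\Pi'Y$. Pooling products of distinct measurements is the device of Yao, Müller and Wang (2005) and Yan and Yao (2026a).

Fix a bin $I$ with center $z_I$. For $z\in I$, let $\bar z$ be the center of its level-$m$ cell. Let $p(z)\in\mathbb R^q$ list the monomials of degree less than $\gamma$ in $(\bar z-z_I)/h$. Thus $p$ is constant on every cell of every level. A matrix $\theta\in\mathbb R^{qJ\times K}$ represents the slope

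$$
\theta[z]=(p(z)^T\otimes \mathrm{Id}_J)\,\theta,\qquad z\in I.
$$

For a matrix $M$, let $[M]_t$ be obtained by replacing each singular value $s_i(M)$ by $\min(s_i(M),t)$. For a scalar, this is truncation to $[-t,t]$.

#### 2.2.1. Raw estimates

Differencing close pairs is familiar from variance estimation (Müller, Schick and Wefelmeyer (2003), Shen et al. (2020)). If a level-$\ell$ cell $Q\subset I$ contains at least two retained subjects, take the first two, mark the second by a prime, and set

$$
\Gamma_Q=pp^T\otimes\{(x_1-x_1')(x_2-x_2')^T\},\qquad
H_Q=p\otimes\{(x_1-x_1')(y-y')^T\}.
$$

Otherwise set both matrices to zero.

Since only four moments are assumed, we average by truncating one direction at a time, a standard approach to heavy tails (see Lugosi and Mendelson (2019)). Put $d_*=2qJ+K$ and $t_\ell=(\nu_\ell/d_*)^{1/2}$. In each dimension $k$, fix a $1/4$-net of the unit sphere with at most $9^k$ points. Let $\tilde H_\ell$ minimize over $M$ the criterion

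$$
\max_{u,v}\Big|u^TMv-\nu_\ell^{-1}\sum_Q[u^TH_Qv]_{t_\ell}\Big|, \tag{2.2}
$$

where $u,v$ range over the nets. Among minimizers, take the one of least Hilbert–Schmidt norm. Define $\tilde\Gamma_\ell$ in the same way from the $\Gamma_Q$. The raw estimates are

$$
\tilde\theta_\ell=\tilde\Gamma_\ell^{-1}\tilde H_\ell,\qquad 0\le\ell\le m,
$$

with $\tilde\theta_\ell=0$ if the inverse does not exist.

#### 2.2.2. Refining the raw estimates

Let $\Xi=\mathrm{Id}_q\otimes\operatorname{diag}(j^{-a/2})_{j\le J}$ and $\tau_\ell=\kappa_1\varepsilon2^{-\ell d/2}$, where $\kappa_1$ is a sufficiently large constant. Starting from the least biased raw estimate, we add clipped increments:

$$
\hat\theta=\tilde\theta_0+\Xi^{-1}\sum_{\ell=0}^{m-1}\big[\Xi(\tilde\theta_{\ell+1}-\tilde\theta_\ell)\big]_{4\tau_\ell},
\qquad \hat\beta_z^\varepsilon=\hat\theta[z]\quad(z\in I). \tag{2.3}
$$

**Remark 1.** Without clipping, (2.3) would telescope to $\tilde\theta_m$. The clipping level is of the order of the operator norm of the sampling error. The sampling errors can therefore cancel, while a bias concentrated on a few singular values is cut off. Clipping is the complement of singular value soft thresholding, for which see Koltchinskii, Lounici and Tsybakov (2011).

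## 3. Asymptotic properties

We consider the losses

$$
\mathcal L_E=\int_{\mathcal Z}\|\hat\beta_z-\beta_z\|_2^2\,dz,\qquad
\mathcal L_P=\int_{\mathcal Z}\|G_z^{1/2}(\hat\beta_z-\beta_z)\|_2^2f_Z(z)\,dz.
$$

The first is the loss in Theorem 1 of Wu, Fan and Müller (2010). The second is the mean squared error, for a new subject, caused by replacing $\beta$ with $\hat\beta$ in (1.1).

Fix any time densities and any law of $(L,N)$ that satisfy [A0] and the sparseness condition $E(LN)\le R$. Let $\mathcal P_\alpha$ consist of all models (1.1) with this design that satisfy [A0]–[A4]. Define

$$
\varepsilon_n=\max\Big\{n^{-1/D},\ n^{-2/\{D_0+d\rho/(2\alpha)\}}\Big\},\qquad
\alpha^*=\frac{d\rho}{2(2D-D_0)}. \tag{3.1}
$$

The second term in the maximum is strictly larger exactly when $\alpha<\alpha^*$. Since $2D-D_0>D>2\rho$, $d\le D$ and $\rho<2$, we have $\alpha^*<\min(d/4,1)$.

**Theorem 1 (Minimax rates of estimation and prediction).** *Assume (2.1), and let $R$ exceed a constant depending only on $a$ and the bases. For every $\alpha\in(0,1]$, as $n\to\infty$,*

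$$
\inf_{\hat\beta}\sup_{\mathcal P_\alpha}E\mathcal L_E\asymp\varepsilon_n^{2b/\sigma},
\qquad
\inf_{\hat\beta}\sup_{\mathcal P_\alpha}E\mathcal L_P\asymp\varepsilon_n^2.
$$

*The estimator (2.3), tuned as in Section 4, attains both rates without knowledge of $\alpha$. It also attains them when the integrals over $z$ in the losses are replaced by suprema.*

**Remark 2.** The lower bounds use uniform $Z$, conditionally Gaussian data and covariances that are $\gamma$-smooth in $z$. Adding these assumptions therefore does not improve the rates. For $\alpha\ge\alpha^*$, neither does knowledge of the means and of $G_z$.

Formally setting $\rho=1$ and $1/\sigma=1/c=0$ in (3.1) gives the scalar rates of Shen et al. (2020) and Kennedy et al. (2024). The distinction between $D$ and $D_0$ appears only when both predictor and response are curves. It reflects the difference between the $JK$ parameters of a matrix and the roughly $J+K$ parameters of a rank-one matrix.

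For example, take $d=b=1$ and $a=c=\gamma=2$. Then $\alpha^*=3/20$. For all $\alpha\ge3/20$, the two risks are of orders $n^{-2/9}$ and $n^{-4/9}$. For $\alpha=1/10$, they are of orders $n^{-4/23}$ and $n^{-8/23}$.

The next result concerns consistency alone. It does not assume [A2]–[A4] or known time densities. Part (a) is elementary, and part (b) shows that its hypothesis cannot be reduced to continuity.

**Theorem 2 (Smoothness needed for consistency).**

*(a) There are estimators, depending only on the data, with the following property. Suppose that (1.1), [A0] and [A1] hold for some $R$, and that $\mu_X,\mu_Y,G,C$ are jointly Hölder continuous in their arguments, with some positive exponent. Suppose also that $\int\|\beta_z\|_2^2dz<\infty$ and that the range of $\beta_z$ is orthogonal to $\ker G_z$. Then the mean estimates converge uniformly and $\mathcal L_E\to0$, both in probability.*

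*(b) Let $d=1$. Consider any estimator that is consistent for $\mathcal L_E$ in all models of part (a) with infinitely differentiable means, covariances and slope. It is inconsistent in some model satisfying (1.1), [A0] and [A1] in which $\beta=0$, the covariances are infinitely differentiable and free of $z$, and the means are continuous.*

## 4. Finite-sample implementation

We select $\varepsilon$ by the method of Lepski (1991). Let $\mathcal E$ be the set of numbers $2^kn^{-1/D}$, $k\ge0$, not exceeding $(\log n)^{-2\sigma}$. Define

$$
\|g\|_{(\varepsilon)}=\sup_z\big\{\varepsilon^{-1}\|\Lambda^{1/2}g_z\|_2+\varepsilon^{-b/\sigma}\|g_z\|_2\big\}.
$$

Let $\hat\varepsilon$ be the smallest $\varepsilon\in\mathcal E$ such that

$$
\|\hat\beta^\varepsilon-\hat\beta^{\varepsilon'}\|_{(\varepsilon')}\le2\kappa_2
\quad\text{for all }\varepsilon'\in\mathcal E\text{ with }\varepsilon'\ge\varepsilon. \tag{4.1}
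$$

The final estimator is $\hat\beta^{\hat\varepsilon}$, replaced by zero if $\sup_z\|\hat\beta_z^{\hat\varepsilon}\|_2>2R$. The constants $\kappa_1,\kappa_2$ are supplied by Proposition 1 and depend only on $(a,b,c,\gamma,d,R)$.

The linear program (2.2) has exponentially many constraints in $J+K$. The estimator serves to establish the rates, and we make no claim about its numerical performance.

## 5. Concluding remarks

In the sparse model (1.1), optimal slope estimation needs no smoothness of the covariance in the covariate. For a scalar covariate, a Hölder exponent of $1/4$ for the means always suffices to attain the rates available with known means. Some quantitative control of the means is nevertheless necessary, by Theorem 2(b).

Theorem 1 leaves open dense designs, adaptation to the smoothness of the slope, and the optimal rates when the time densities are unknown and rough in $z$.

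## Appendix: Auxiliary results and proofs

Throughout, $n$ is sufficiently large. In the proof of the upper bounds, implicit constants depend only on $(a,b,c,\gamma,d,R)$. Put $\eta=\varepsilon^\rho$. The definitions in Section 2.2 give

$$
J^{a/2}\eta\asymp\varepsilon,\qquad J^a\eta\asymp J^{-b}\asymp\varepsilon^{b/\sigma},\qquad
\nu_\ell\eta^2\asymp2^{\ell d}(J+K),\qquad 2^{md}\asymp\min(J,K). \tag{A.1}
$$

Since $n\varepsilon^D\ge1$ and $d\le D$, we also have

$$
n\delta_m^d\le1,\qquad \delta_m\le\varepsilon^{D/d}\le\varepsilon,\qquad \delta_m/h\le2\varepsilon^{2/d}\to0. \tag{A.2}
$$

For the upper bounds, we analyze the estimator computed from the first $n'$ subjects of an infinite i.i.d. sequence. It differs from the actual estimator only when $n'>n$, an event of exponentially small probability. The retained subjects then form a Poisson process, so cells of a given level are independent. By (A.2), a level-$\ell$ cell $Q$ contains a pair with probability of order $(n\delta_\ell^d)^2$. Given this event, the two subjects are independent draws conditioned on $Z\in Q$.

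Fix a bin $I$. Let $\pi_\ell$ be $\nu_\ell^{-1}$ times the expected counting measure of the covariate pairs $(Z,Z')$ selected in $I$ at level $\ell$. This measure is symmetric and is supported on pairs sharing a cell. Its marginal density is bounded above and below on $I$ by constant multiples of $h^{-d}$. Put

$$
\Gamma_\ell=\nu_\ell^{-1}\sum_QE\Gamma_Q,\qquad H_\ell=\nu_\ell^{-1}\sum_QEH_Q.
$$

**Lemma 1.** *With probability at least $1-4e^{-d_*}$,*

$$
\|\tilde\Gamma_\ell-\Gamma_\ell\|+\|\tilde H_\ell-H_\ell\|\lesssim\eta\,2^{-\ell d/2}.
$$

*Proof.* Let $u,v$ be unit vectors, and condition on the presence and covariates of a pair in $Q$. Then $u^TH_Qv$ is a signed sum of four terms of the form

$$
UV\,\frac{\tilde u(S)\,\tilde v(T)}{f_S(S)f_T(T)},\qquad \|\tilde u\|,\|\tilde v\|\lesssim1,
$$

where $S,T$ are independent with densities $f_S,f_T$. By [A0] and [A1], the conditional expectation of $U^2V^2$ given the times is bounded. Each term thus has bounded second moment, and

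$$
\sum_QE(u^TH_Qv)^2\lesssim\nu_\ell.
$$

Truncation at $t_\ell$ changes the expectation of $\nu_\ell^{-1}\sum_Qu^TH_Qv$ by $O(1/t_\ell)$. By Bernstein's inequality, with probability at least $1-2e^{-4d_*}$ the truncated average differs from its expectation by at most a constant multiple of

$$
(d_*/\nu_\ell)^{1/2}+t_\ell d_*/\nu_\ell=2/t_\ell.
$$

There are at most $9^{d_*}\le e^{3d_*}$ pairs of net points. Hence, with probability at least $1-2e^{-d_*}$, criterion (2.2) is $O(1/t_\ell)$ at $H_\ell$, and therefore also at $\tilde H_\ell$. The operator norm of a matrix is at most twice the maximum absolute value of its bilinear form over the nets. Thus $\|\tilde H_\ell-H_\ell\|\lesssim1/t_\ell\asymp\eta2^{-\ell d/2}$.

The same argument applies to $\Gamma_Q$, since each of its four terms also involves two distinct measurements. ∎

The next lemma is deterministic. Its proof rests on the classical description of the Hilbert–Schmidt norm by interpolation between the nuclear and operator norms.

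**Lemma 2.** *Let $M,M_0,\dots,M_m$ be matrices of a common size whose smaller dimension is $r$, and let $\tau_\ell=\tau_02^{-\ell d/2}$. Suppose that $M_\ell-M=A_\ell+B_\ell+W_\ell$, where, for one matrix $F$ and all $\ell$ and $v$,*

$$
\|A_\ell v\|\le\|Fv\|,\qquad \|B_\ell\|_1\le u_\ell,\qquad \|W_\ell\|\le\tau_\ell.
$$

*Then $\hat M=M_0+\sum_{\ell<m}[M_{\ell+1}-M_\ell]_{4\tau_\ell}$ satisfies*

$$
\|\hat M-M\|_2^2\lesssim\|F\|_2^2+u_0^2+\sum_{\ell=0}^m\tau_\ell u_\ell+r\tau_m^2.
$$

*Proof.* Define

$$
\Phi(A,t)=\sum_i(s_i(A)-t)_+=\min_{\|W\|\le t}\|A-W\|_1.
$$

To verify the equality, note that $\sum_{i\le k}s_i(A)\le\|A-W\|_1+kt$ for every $k$ when $\|W\|\le t$, and that $W=[A]_t$ attains the bound. Consequently,

$$
\Phi(A+A',t+t')\le\Phi(A,t)+\Phi(A',t'),\qquad
\|A\|_2^2=2\int_0^\infty\Phi(A,t)\,dt. \tag{A.3}
$$

Put $\varphi_\ell=\Phi(M_\ell-M,2\tau_\ell)$. The min–max principle gives $s_i(A_\ell)\le s_i(F)$, so $\varphi_\ell\le\Phi(F,\tau_\ell)+u_\ell$. Hence

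$$
\sum_\ell\tau_\ell\varphi_\ell
\le\sum_is_i(F)\sum_{\ell:\tau_\ell<s_i(F)}\tau_\ell+\sum_\ell\tau_\ell u_\ell
\lesssim\|F\|_2^2+\sum_\ell\tau_\ell u_\ell. \tag{A.4}
$$

Write $\Delta_k=M_{k+1}-M_k$. For every $0\le\ell\le m$,

$$
\hat M-M=(M_\ell-M)+\sum_{k=\ell}^{m-1}[\Delta_k]_{4\tau_k}-\sum_{k<\ell}\big(\Delta_k-[\Delta_k]_{4\tau_k}\big). \tag{A.5}
$$

The first sum has operator norm at most $4\tau_\ell/(1-2^{-1/2})\le14\tau_\ell$. The $k$th term of the second has nuclear norm $\Phi(\Delta_k,4\tau_k)\le\varphi_k+\varphi_{k+1}$. Therefore

$$
\Phi(\hat M-M,16\tau_\ell)\le2\sum_{k\le\ell}\varphi_k.
$$

The function $\Phi(\hat M-M,\cdot)$ is nonincreasing and $r$-Lipschitz. Splitting the integral at the points $16\tau_\ell$ and summing geometric series gives

$$
\int_0^{16\tau_0}\Phi(\hat M-M,t)\,dt\lesssim\sum_k\tau_k\varphi_k+r\tau_m^2.
$$

Finally, (A.5) with $\ell=0$ gives $\|\hat M-M-A_0-B_0\|\le15\tau_0$. By (A.3), the integral over $t>16\tau_0$ is at most $\frac12\|A_0+B_0\|_2^2\le\|F\|_2^2+u_0^2$. Combining these bounds with (A.3) and (A.4) proves the lemma. ∎

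**Proposition 1.** *There are constants $\kappa_1,\kappa_2$, not depending on $\alpha$, such that, uniformly over $\mathcal P_\alpha$, with probability $1-O(n^{-2})$,*

$$
\|\hat\beta^\varepsilon-\beta\|_{(\varepsilon)}\le\kappa_2\quad\text{for all }\varepsilon\in\mathcal E\text{ with }\varepsilon\ge\varepsilon_n.
$$

*Proof.* Replacing $\alpha$ by $\min(\alpha,\alpha^*)$ preserves [A4] and $\varepsilon_n$, so assume $\alpha\le\alpha^*<d/4$. The inequality $\varepsilon\ge\varepsilon_n$ gives $n^2\varepsilon^{D_0}\ge\eta^{-d/(2\alpha)}$, and hence

$$
\delta_0^{2\alpha}\le\eta. \tag{A.6}
$$

There are $O(n\log^2n)$ triples $(\varepsilon,I,\ell)$, and $d_*\ge J\ge\log^2n$. The conclusion of Lemma 1 thus holds for all of them with probability $1-O(n^{-2})$. We work on this event and fix $\varepsilon$ and $I$.

*Approximation.* Choose $\theta$ so that $\theta[z]$ is the Taylor polynomial of $\Pi\beta_{\cdot}\Pi'$ at $z_I$, of degree $\lceil\gamma\rceil-1$, evaluated at $\bar z$. By [A3] and (A.2), for $z\in I$,

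$$
\|\Lambda^{1/2}(\beta_z-\theta[z])\|_2\lesssim J^{-\sigma}+K^{-c}+h^\gamma+\delta_m\lesssim\varepsilon. \tag{A.7}
$$

It follows that $\|\theta[z]\|_2\le R+O(J^{a/2}\varepsilon)\lesssim1$. The matrix $h^{-d}\int_Ipp^T$ is a Riemann sum, with mesh $\delta_m/h\to0$, for a fixed positive definite Gram matrix. Its smallest eigenvalue is thus bounded below, and so $\|\theta\|_2\lesssim1$.

Put $r_z=\beta_z\Pi'-\theta[z]$, and define the positive semidefinite $K\times K$ matrix $F$ by

$$
F^2=h^{-d}\int_Ir_z^*\Lambda r_z\,dz.
$$

This matrix does not depend on $\ell$, and $\|F\|_2\lesssim\varepsilon$ by (A.7).

*The moment equations.* Write $\Delta_X=\Pi(\mu_{X,z}-\mu_{X,z'})$ and $\Delta_Y=\Pi'(\mu_{Y,z}-\mu_{Y,z'})$. Conditional independence of $x_1,x_2,y$ and symmetry of $\pi_\ell$ give

$$
\Gamma_\ell=\int pp^T\otimes(2\Pi G_z\Pi+\Delta_X\Delta_X^T)\,d\pi_\ell,\qquad
H_\ell=\int p\otimes(2\Pi G_z\beta_z\Pi'+\Delta_X\Delta_Y^T)\,d\pi_\ell.
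$$

By [A2], the smallest eigenvalue of $\Xi^{-1}\Gamma_\ell\Xi^{-1}$ is bounded below. By Lemma 1,

$$
\|\Xi^{-1}(\tilde\Gamma_\ell-\Gamma_\ell)\Xi^{-1}\|\lesssim J^a\eta\to0.
$$

Thus $\tilde\Gamma_\ell$ is invertible and $\|\Xi\tilde\Gamma_\ell^{-1}\Xi\|\lesssim1$. Moreover,

$$
\Xi(\tilde\theta_\ell-\theta)=(\Xi\tilde\Gamma_\ell^{-1}\Xi)(A_\ell'+B_\ell'+W_\ell'),
$$

where

$$
\begin{aligned}
A_\ell'&=2\int p\otimes(\Lambda^{-1/2}\Pi G_zr_z)\,d\pi_\ell,\\
B_\ell'&=\Xi^{-1}\int(p\otimes\Delta_X)(\Delta_Y^T-\Delta_X^T\theta[z])\,d\pi_\ell,\\
W_\ell'&=\Xi^{-1}\{(\tilde H_\ell-H_\ell)-(\tilde\Gamma_\ell-\Gamma_\ell)\theta\}.
\end{aligned}
$$

Factoring $G_z=G_z^{1/2}G_z^{1/2}$ and using [A2] gives $\|\Lambda^{-1/2}\Pi G_zg\|\le R\|\Lambda^{1/2}g\|$ for every $g$. The Cauchy–Schwarz inequality then yields

$$
\|A_\ell'v\|\lesssim\|Fv\|\quad\text{for all }v.
$$

The integrand of $B_\ell'$ has rank at most one. By [A4], (A.1) and (A.6),

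$$
\|B_\ell'\|_1\lesssim J^{a/2}\delta_\ell^{2\alpha}\lesssim\varepsilon\,2^{2\alpha^*\ell}.
$$

Lemma 1 and $\|\theta\|_2\lesssim1$ give

$$
\|W_\ell'\|\lesssim J^{a/2}\eta\,2^{-\ell d/2}\asymp\varepsilon\,2^{-\ell d/2}.
$$

*Combining the levels.* Left multiplication by $\Xi\tilde\Gamma_\ell^{-1}\Xi$ preserves these three bounds up to constants. For sufficiently large $\kappa_1$, Lemma 2 therefore applies to $M_\ell=\Xi\tilde\theta_\ell$ and $M=\Xi\theta$, with a constant multiple of $F$. It gives

$$
\|\Xi(\hat\theta-\theta)\|_2^2\lesssim\varepsilon^2\Big\{1+\sum_{\ell\ge0}2^{(2\alpha^*-d/2)\ell}+\min(qJ,K)\,2^{-md}\Big\}\lesssim\varepsilon^2.
$$

Together with (A.7), this proves $\sup_z\|\Lambda^{1/2}(\hat\beta_z^\varepsilon-\beta_z)\|_2\lesssim\varepsilon$. Since $\hat\beta_z^\varepsilon=\Pi\hat\beta_z^\varepsilon$, we also have

$$
\|\hat\beta_z^\varepsilon-\beta_z\|_2\le J^{a/2}\|\Lambda^{1/2}(\hat\beta_z^\varepsilon-\beta_z)\|_2+RJ^{-b}\lesssim\varepsilon^{b/\sigma}.\qquad∎
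$$

**Remark 3.** Proposition 1 remains valid if each time density $f$ is replaced by an approximation $\tilde f$, fixed or computed from independent data, with $\sup|f/\tilde f-1|\le\varepsilon_n^\rho$. The conditional means of $x_l$ and $y$ then change by at most $\eta\|X\|$ and $\eta\|Y\|$. Hence $\Gamma_\ell$ and $H_\ell$ change by $O(\eta)$ in nuclear norm. This preserves the bound on the inverse and adds $O(\varepsilon)$ to $\|B_\ell'\|_1$. Since $\rho/D<1/2$, the accuracy required is slower than the parametric rate.

### Proof of Theorem 1

**Upper bounds.** Let $\varepsilon^\circ$ be the smallest element of $\mathcal E$ that is at least $\varepsilon_n$, so that $\varepsilon^\circ\le2\varepsilon_n$. The norms $\|\cdot\|_{(\varepsilon)}$ decrease in $\varepsilon$. On the event of Proposition 1, $\varepsilon^\circ$ therefore satisfies (4.1). Thus $\hat\varepsilon\le\varepsilon^\circ$, and

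$$
\|\hat\beta^{\hat\varepsilon}-\beta\|_{(\varepsilon^\circ)}\le3\kappa_2.
$$

In particular, the estimate is not replaced by zero. Off this event, $\sup_z\|\hat\beta_z-\beta_z\|_2\le3R$, which contributes $O(n^{-2})=o(\varepsilon_n^2)$ to the risks. Since $G_z\preceq R\Lambda$ and $f_Z\le R$, all the upper bounds follow.

**Lower bounds.** Take $\varepsilon=\varepsilon_n$, and define $J,K,h,\delta_0,\eta$ as before. By (A.1) and $c\rho>1$,

$$
\zeta:=\eta(J^a+K)=O(n^{-\varsigma})\quad\text{for some }\varsigma>0. \tag{A.8}
$$

Let $Z$ be uniform and the errors standard normal. Under the reference law $P_0$, the processes $X$ and $Y$ are centered Gaussian, independent of each other and of $Z$. The covariance of $Y$ is $K^{-1}\Pi'$. The covariance of $X$ is obtained from $\Lambda$ by replacing its eigenvalues with indices $J<j\le2J$ by $J^{-a}$. Call the joint covariance $\Sigma_0$.

Fix a nonzero smooth function $0\le\chi\le1$ supported in $(-1/2,1/2)^d$, and a small constant $\kappa\in(0,1)$. For $z\in I$, put

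$$
t(z)=\kappa\eta\,\chi^2((z-z_I)/h).
$$

In each bin we choose a matrix $\Omega_I$ with $\|\Omega_I\|_2=1$, supported on the indices $J<j\le2J$, $k\le K$. The collection is indexed by a vector $\omega$ of $\mathcal N$ signs.

*Case 1: $\alpha\ge\alpha^*$.* Let the entries of $\Omega_I$ be $\pm(JK)^{-1/2}$, so that $\mathcal N=h^{-d}JK$. Given $Z=z$, let $(X,Y)$ be centered Gaussian, with the marginal covariances of $P_0$ and $C_z=t(z)\Omega_I$. This is a valid covariance because $t(z)J^{a/2}K^{1/2}\le\zeta\to0$. The slope is

$$
\beta_z=J^at(z)\,\Omega_I.
$$

*Case 2: $\alpha<\alpha^*$.* Let $\Omega_I=u_Iv_I^T$. If $J\ge K$, take $u_I=J^{-1/2}\sum_{J<j\le2J}\pm\psi_j$ and $v_I=\phi_1$. Otherwise take $u_I=\psi_{J+1}$ and $v_I=K^{-1/2}\sum_{k\le K}\pm\phi_k$. Thus $\mathcal N=h^{-d}\max(J,K)$.

Let $g_0(z)=\prod_{i\le d}\cos(\pi z_i/2)$ on $[-1,1]^d$ and $g_0=0$ elsewhere, so that $\sum_{k\in\mathbb Z^d}g_0^2(z-k)=1$. For real coefficients $\lambda_k$, put

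$$
g(z)=\sum_k\lambda_kg_0(z/\delta_0-k),\qquad w(z)=t(z)^{1/2}(u_I,v_I)\quad(z\in I).
$$

Given $Z=z$, let $(X,Y)$ be Gaussian with

$$
\text{mean }g(z)w(z)\quad\text{and covariance }\Sigma_0-w(z)w(z)^T.
$$

Since $w^T\Sigma_0^{-1}w\le\zeta\to0$, with the inverse taken on the range, this covariance lies between $\Sigma_0/2$ and $\Sigma_0$. As $G_zu_I=(J^{-a}-t(z))u_I$, the slope is

$$
\beta_z=-\frac{J^at(z)}{1-J^at(z)}\,\Omega_I.
$$

It does not depend on the $\lambda_k$.

Fix an integer $q_0$ with $q_0\varsigma>1$. Let $\varpi$ be the $q_0$-point Gauss–Hermite distribution. It has bounded support and shares its first $2q_0-1$ moments with the standard normal law.

*Membership in $\mathcal P_\alpha$.* In Case 2, restrict the $\lambda_k$ to the support of $\varpi$. In both cases, (1.1) follows from conditional normality, and $\Lambda/2\preceq G_z\preceq2^a\Lambda$.

The pointwise variances are bounded by a constant depending only on $a$ and the bases. For $X$, this follows by summation by parts in $\sum_jj^{-a}\psi_j^2(s)$. The squared means are uniformly $O(\eta(J+K))=o(1)$. Hence [A0]–[A2] hold for large enough $R$.

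In each bin, $\beta_z$ equals $\kappa J^a\eta\,\Omega_I$ times a function of $(z-z_I)/h$ that vanishes near the boundary and whose derivatives of each order are bounded uniformly in $n$. By (A.1), the sum in [A3] is at most a constant multiple of

$$
\kappa^2(J^a\eta)^2(J^{2b}+J^{-a}K^{2c})\lesssim\kappa^2.
$$

The Hölder norm in [A3] is $O(\kappa J^{a/2}\eta h^{-\gamma})=O(\kappa)$. In Case 2, (3.1) gives $\eta\le(2\delta_0)^{2\alpha}$. Since $\delta_0\le h$,

$$
\|g(z)w(z)-g(z')w(z')\|\lesssim(\kappa\eta)^{1/2}\min(1,|z-z'|/\delta_0)\le2\kappa^{1/2}|z-z'|^\alpha.
$$

Thus [A3] and [A4] hold for small $\kappa$.

*Information bounds.* For covariance matrices $\Sigma,\Sigma'\succeq\mathrm{Id}$, the sum of the two Kullback–Leibler divergences between $N(0,\Sigma)$ and $N(0,\Sigma')$ is

$$
\tfrac12\operatorname{tr}\{\Sigma^{-1}(\Sigma'-\Sigma)\Sigma'^{-1}(\Sigma'-\Sigma)\}\le\tfrac12\|\Sigma'-\Sigma\|_2^2. \tag{A.9}
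$$

We apply this to all the measurements, conditionally on the covariates, counts and times. The unit error variance ensures that the covariance matrices dominate the identity.

In Case 1, let $P_\omega$ be the law of the sample. Its conditional covariance differs from that under $P_0$ only in the within-subject entries $C_Z(S_l,T_j)$. Since the time densities are bounded and $n=\varepsilon^{-D}$,

$$
\mathrm{KL}(P_\omega,P_0)\lesssim nE(LN)\kappa^2\eta^2\lesssim\kappa^2\mathcal N.
$$

In Case 2, let $P_\omega$ be the law of the sample when the $\lambda_k$, which are shared by all subjects, are i.i.d. standard normal. Given the covariates, the trajectories are then jointly centered Gaussian. Because $Eg(z)^2=1$, each subject has covariance exactly $\Sigma_0$. The cross-covariance of two subjects with covariates $z,z'$ is

$$
E\{g(z)g(z')\}\,w(z)w(z')^T,\qquad |E\{g(z)g(z')\}|\le1\{|z-z'|\le2\delta_0\}.
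$$

The vector of values of $w(z)$ at one subject's measurement times has expected squared length at most $R\,E(L+N)\kappa\eta$. These vectors are independent across subjects, given the covariates. By (A.9) and (A.1),

$$
\mathrm{KL}(P_\omega,P_0)\lesssim n^2\delta_0^d\kappa^2\eta^2=\kappa^2h^{-d}\nu_0\eta^2\asymp\kappa^2\mathcal N.
$$

*Bounded coefficients.* In Case 2, let $\bar P_\omega$ be the corresponding mixture with the $\lambda_k$ drawn from $\varpi$. In Case 1, put $\bar P_\omega=P_\omega$. We compare the mixtures by moment matching, an idea used for variance estimation by Wang et al. (2008) and Shen et al. (2020).

Replace the laws of the $\lambda_k$ one at a time, conditioning on the covariates and the other coefficients. Let $n_k$ count the subjects in the support of $g_0(\cdot/\delta_0-k)$. The full trajectories form a Gaussian shift family in $\lambda_k$, whose shift vector has squared Mahalanobis length $\varrho_k^2\le2\zeta n_k$. By sufficiency, the replacement costs at most the total variation distance between $\varrho_k\lambda+\xi$ and $\varrho_k\lambda'+\xi$. Here $\lambda,\xi$ are standard normal, $\lambda'\sim\varpi$, and all three are independent.

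Expand the shifted normal density in $L^1$ through order $2q_0-1$. The terms cancel by moment matching, and the remainder bounds this distance by $O(\varrho_k^{2q_0})$. Since $n_k$ is binomial and $n\delta_0^d\le1$, we have $En_k^{q_0}\lesssim n\delta_0^d$. Summing over the $O(\delta_0^{-d})$ relevant indices gives

$$
\sup_\omega\mathrm{TV}(P_\omega,\bar P_\omega)\lesssim n\zeta^{q_0}\to0. \tag{A.10}
$$

*Conclusion.* The Varshamov–Gilbert bound provides at least $2^{\mathcal N/8}$ sign vectors at mutual Hamming distance at least $\mathcal N/8$ (Tsybakov (2009), Lemma 2.9). In either case, any two of them satisfy

$$
\int\|\beta_z^\omega-\beta_z^{\omega'}\|_2^2\,dz\gtrsim\kappa^2(J^a\eta)^2\asymp\kappa^2\varepsilon^{2b/\sigma},\qquad
\int\|\Lambda^{1/2}(\beta_z^\omega-\beta_z^{\omega'})\|_2^2\,dz\gtrsim\kappa^2\varepsilon^2.
$$

By Fano's inequality, every test among the corresponding $P_\omega$ has average error probability at least

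$$
1-\frac{O(\kappa^2\mathcal N)+\log2}{(\mathcal N/8)\log2}\ge\frac34
$$

for small $\kappa$. By (A.10), its average error under the $\bar P_\omega$ is at least $1/2$. Each $\bar P_\omega$ is a mixture of sample laws from $\mathcal P_\alpha$ with the common slope $\beta^\omega$. Apply this to the test that selects the slope nearest to a given estimator, in each of the two norms above. Since $G_z\succeq\Lambda/2$ and $f_Z=1$, both lower bounds follow. ∎

### Proof of Theorem 2

(a) Let $k=\lceil n^{1/(2d+5)}\rceil$. Using the subjects with $L\ge2$, form the regressograms, on cubes of side $1/k$, of

$$
U_1\text{ on }(Z,S_1),\quad V_1\text{ on }(Z,T_1),\quad U_1U_2\text{ on }(Z,S_1,S_2),\quad U_1V_1\text{ on }(Z,S_1,T_1).
$$

Their regression functions are $\mu_{X,z}$, $\mu_{Y,z}$, $G_z+\mu_{X,z}\otimes\mu_{X,z}$ and $C_z+\mu_{X,z}\otimes\mu_{Y,z}$. These are Hölder with some exponent $\upsilon>0$.

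With probability tending to one, every cube contains at least a constant multiple of $nk^{-d-2}$ subjects. The conditional variances of the cube averages then sum to $O(k^{2d+4}/n)=O(1/k)$. By Chebyshev's inequality, each regressogram has uniform error $O_p(k^{-1/2}+k^{-\upsilon})$. This proves the assertion about the means. Subtracting products of the mean estimates gives $\check G_z$ and $\check C_z$ with uniform errors $O_p(n^{-\varsigma})$, for some $\varsigma>0$.

Put $\lambda_n=1/\log n$ and $\check\beta_z=(\check G_z+\lambda_n)^{-1}\check C_z$, or zero if the inverse does not exist. The resolvent identity gives

$$
\sup_z\|\check\beta_z-(G_z+\lambda_n)^{-1}G_z\beta_z\|_2=O_p(n^{-\varsigma}\log^2n).
$$

The remaining error has norm $\|\lambda_n(G_z+\lambda_n)^{-1}\beta_z\|_2\le\|\beta_z\|_2$. By the spectral theorem and the condition on the range of $\beta_z$, it tends to zero for every $z$. Dominated convergence completes the proof.

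(b) Take $Z$ and the times uniform, $L=N=2$, standard normal errors and the cosine basis $(\psi_j)$. Let $\xi_0,\xi_1,\dots$ be independent copies of $\cos(2\pi\Theta)$, where $\Theta$ is uniform on $[0,1]$, all independent of $Z$. For positive integers $j_1<j_2<\cdots$ and $m_1,m_2,\dots$, define models $P_k$, $1\le k\le\infty$, by

$$
X=\sum_{j\ge1}2^{-j}\xi_j\psi_j+\sum_{i\le k}2^{-j_i}\cos(2\pi m_iZ)\,\psi_{j_i},\qquad
Y(t)=\xi_0+\sum_{i\le k}2^{-j_i}\cos(2\pi m_iZ).
$$

Every $P_k$, including $P_\infty$, has bounded trajectories, zero slope, continuous means and smooth covariances free of $z$.

For finite $k$, obtain $P_k'$ from $P_k$ by replacing $m_kZ$ with a new uniform variable $\Theta$, drawn independently for each subject. By exchangeability, the conditional mean of $\cos(2\pi\Theta)$ given $\xi_{j_k}+\cos(2\pi\Theta)$ is half of that sum. Hence $P_k'$ satisfies (1.1) with $\beta(z,s,t)=\psi_{j_k}(s)/2$. Its means, covariances and slope are smooth, and it does not depend on $m_k$.

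Let $\mathcal A_n$ be the event that the given estimator, at sample size $n$, has $L^2$ norm greater than $1/4$. By assumption, $P_k'(\mathcal A_n)\to1$ as $n\to\infty$. For fixed $n$, we also have

$$
P_k(\mathcal A_n)\to P_k'(\mathcal A_n)\quad\text{as }m_k\to\infty. \tag{A.11}
$$

To see this, let $\Psi(\mathbf z,\boldsymbol\vartheta)$ be the probability of $\mathcal A_n$ under $P_k'$, given the $n$ values of $Z$ and of $\Theta$. It is periodic in $\boldsymbol\vartheta$. Because the errors are Gaussian, it is also Lipschitz in $\boldsymbol\vartheta$, uniformly in $\mathbf z$. Its Fejér means in $\boldsymbol\vartheta$ therefore converge uniformly. Applying the Riemann–Lebesgue lemma to their coefficients gives

$$
\int\Psi(\mathbf z,m_k\mathbf z)\,d\mathbf z\to\iint\Psi(\mathbf z,\boldsymbol\vartheta)\,d\mathbf z\,d\boldsymbol\vartheta,
$$

which is (A.11).

Starting from $j_0=0$ and $n_0=1$, make the following choices for $k=1,2,\dots$:

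1. Choose $j_k>j_{k-1}$ with $2^{-j_k}\sqrt{n_{k-1}}\le1/100$.
2. Choose $n_k>n_{k-1}$ with $P_k'(\mathcal A_{n_k})>3/4$.
3. By (A.11), choose $m_k$ with $P_k(\mathcal A_{n_k})>3/4$.

Under the natural coupling, the trajectories in $P_\infty$ and $P_k$ differ uniformly by at most $2\sqrt2\,2^{-j_{k+1}}$. The conditional mean vectors of the $4n_k$ measurements thus differ in Euclidean norm by at most $4\sqrt2/100$. As the errors are standard normal, the two sample laws are within total variation distance $1/4$. Hence $P_\infty(\mathcal A_{n_k})>1/2$ for every $k$, although the slope under $P_\infty$ is zero. ∎
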